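# An Optimal Space–Time Lower Bound for Spectral Clustering Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral clustering oracle stores $S$ bits about a well-clusterable graph and then finds the cluster of a given vertex with $T$ probes. Under a logarithmic conductance gap, known oracles achieve $S\cdot T=\widetilde O(n)$. The only matching lower bound concerns algorithms that have no preprocessing and see only endpoints of fresh random walks.

We prove that $T(S+T)=\widetilde\Omega(\varepsilon^2n)$, where $\varepsilon$ is the outer conductance. The oracle may use unlimited preprocessing and unlimited working memory, and it may explore adjacency lists adaptively from the query vertex and from any entry of a vertex list. The bound holds for two clusters and every degree $d\ge CT\log^2n$. In this model, it shows that the known trade-off is optimal at every query time below $\sqrt n$. The main tool is a tight bound on distinguishing many samples of a random table from fresh samples, given advice about the table.

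## 1 Introduction

Many applications of graph clustering need the communities of only a few vertices. A *spectral clustering oracle* serves such requests without storing the whole partition. It prepares a data structure $\mathcal D$ and answers WhichCluster$(G,x)$ by reading $\mathcal D$ and a small part of $G$.

Consider graphs whose inner and outer conductance differ by a logarithmic factor. Gluch et al. (2021) obtained space $S$ and query time $T$ with $S\cdot T=\widetilde O(n)$ for $T\le\sqrt n$. Shen, Zhu, Peng and Huang (2026) continued this curve to $T\ge\sqrt n$ and asked which trade-offs are possible. They also proved $S\cdot T=\Omega(n)$ for telling one cluster from two, when an algorithm with $S$ bits of working memory receives endpoints of fresh random walks.

That lower bound does not constrain a data structure. An oracle can inspect the graph before queries arrive, choose which edges to follow, and replay a stored walk. In related problems these abilities give polynomial savings. For example, precomputed walks solve discrete logarithms with $S\cdot T^2\approx n$ (Bernstein and Lange, 2013). This leaves the main question open:

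> *Can any data structure beat $S\cdot T\approx n$ at query times below $\sqrt n$? In particular, can space and query time both be polynomially smaller than $\sqrt n$?*

We answer both questions negatively, in a model that includes the oracles above.

### 1.1 Basic definitions

Graphs are undirected and $d$-regular. Loops and parallel edges are allowed.

**Definition 1.1 (Clusterable graph).** A graph is $(2,\varphi,\varepsilon)$-*clusterable* if its vertices split into clusters $V_0,V_1$ of comparable size such that, for each $b$:

- $|E(V_0,V_1)|\le\varepsilon d|V_b|$;
- $|E(V',V_b\setminus V')|\ge\varphi d|V'|$ whenever $V'\subseteq V_b$ and $|V'|\le|V_b|/2$.

**Definition 1.2 (Probes).** The $n$ vertices have distinct identifiers in $[n^3]$. The vertex list and the adjacency lists have arbitrary fixed orders. There are two probes.

- Vertex$(i)$ returns the identifier of the $i$-th vertex.
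- Neighbor$(v,j)$ returns the identifier of the $j$-th neighbor of $v$. Here $v$ must be the query identifier or one returned earlier in the same query. Otherwise the probe returns an error.

An algorithm can therefore sample vertices, and it can revisit a sample in later queries by storing its position.

**Definition 1.3 ($(S,T)$-oracle).** Preprocessing sees the whole graph and outputs $S$ bits $\mathcal D$. A query receives $\mathcal D$ and the identifier of a vertex, makes at most $T$ probes, and returns a label. Both phases have unlimited computation and share a random string at no cost. With probability at least $0.9$, at least $2n/3$ vertices must receive the correct label, up to exchanging the two labels.

### 1.2 Main results

**Lower bound for clustering oracles.**

**Theorem 1.1.** *There is a constant $C$ with the following property. Let $n$ be a sufficiently large multiple of $4$, let $0<\varepsilon\le1/4$ and $T\ge1$, and let $d\ge CT\log^2n$. Every $(S,T)$-oracle for $d$-regular $(2,1/40,\varepsilon)$-clusterable graphs satisfies*
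$$T(S+T)\ \ge\ \frac{\varepsilon^2n}{\log^Cn}.$$

For two clusters, constant $\varphi$, small $\varepsilon$ and $\delta\in(0,1/2]$, Theorem 3 of Gluch et al. (2021) gives an oracle with error $O(\varepsilon)$ per cluster. Its query time is $n^{\delta+O(\varepsilon)}$ and its space is $n^{1-\delta+O(\varepsilon)}$, up to factors $\mathrm{poly}(\varepsilon^{-1}\log n)$. It only runs walks from the query and from sampled vertices, so it fits Definition 1.2. Its spectral analysis is unaffected by parallel edges.

**Corollary 1.2.** *Fix $0<\delta<\delta'\le1/2$, and let $\varepsilon=\Theta(1/\log n)$ and $d\ge n^{\delta'}$. The optimal size of an oracle for these graphs with $\widetilde O(n^\delta)$ probes per query is $\widetilde\Theta(n^{1-\delta})$.*

For constant $\varepsilon$, the two bounds differ by a factor $n^{O(\varepsilon)}$.

*Table 1: Trade-offs under a logarithmic conductance gap.*

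| work | setting | bound |
|---|---|---|
| Gluch et al. (2021) | oracle, $T\le\sqrt n$ | $ST=\widetilde O(n)$ |
| Shen et al. (2026) | oracle, $T\ge\sqrt n$ | $ST=\widetilde O(n)$ |
| Shen et al. (2026) | fresh walk endpoints, no preprocessing | $ST=\Omega(n)$ |
| **Theorem 1.1** | adaptive probes, unlimited preprocessing | $T(S+T)=\widetilde\Omega(n)$ |

The theorem has three limits. It says nothing when $T\ge\sqrt n$. It does not cover constant degree. It also does not cover probes at unseen identifiers, such as arbitrary probes when $V=[n]$. Remark 5.1 removes this last restriction when identifiers may be long.

**Distinguishing table samples vs. fresh samples.** Let $\mu$ be a distribution on a finite set. The *deficiency* of a table $X=(X_1,\dots,X_N)$ given a random variable $\mathcal D$ is
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X\mid\mathcal D)\,\|\,\mu^N\big).$$
If $X\sim\mu^N$ and $\mathcal D$ has $S$ bits, the deficiency is at most $S$.

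**Theorem 1.3.** *Suppose $X$ has deficiency at most $S$ given $\mathcal D$. An algorithm receives $\mathcal D$ and $T$ samples, and adaptively reads at most $T$ cells of $X$. The samples are either the contents of independent uniformly random cells, with their indices withheld, or fresh draws from $\mu$. Its acceptance probabilities in the two cases differ by at most*
$$(\log N)^{O(1)}\sqrt{T(S+T)/N}.$$

For uniform $\mu$ on a large alphabet, the threshold $T(S+T)\approx N$ is tight: compare the samples with stored or probed cells.

### 1.3 Technical overview

**Lower bound for clustering oracles.** We first replace a planted random graph by a table of independent adjacency lists. We then use Theorem 1.3 to replace the vertices explored from the query by fresh ones, one level at a time. After $O(\varepsilon^{-1}\log n)$ levels, the exploration has forgotten the cluster of the query.

**Distinguishing table samples vs. fresh samples.** The usual way to remove advice is to reveal about $ST$ cells. One of the $T$ samples meets these cells as soon as $ST^2\ge N$, so this method loses a factor $T$.

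We instead study the *score* $s(y)$, the first-order effect on the output of a sample equal to $y$. The goal is to show that its average over the table is small. We reveal the table in stages. When the algorithm reads about $B$ hidden cells, it becomes a protocol with $\widetilde O(B)$ communication. A short message then describes the score with pointwise error about $B$ and standard deviation about $\sqrt B$, both on average over $y$.

A cell stays hidden with a probability that reflects how poorly the score of its *value* is known. The hidden values remain nearly independent and identically distributed, so the algorithm cannot aim its probes at them. Its communication therefore shrinks with the hidden set, and the description improves at the next stage.

The $\sqrt B$ bound is the difficult step. It controls algorithms that add up many faint biases without recognizing any single sample.

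### 1.4 Related work

**Clustering oracles.** Other constructions appear in Peng (2020), Shen and Peng (2023), Kapralov et al. (2026), and Kapralov and Kochetkova (2026). The lower bounds of Goldreich and Ron (2002) and Chiplunkar et al. (2018) charge for every probe, so they do not apply after free preprocessing. Definition 1.2 is close to the flexible model of Goldreich (2020), with replayable vertex samples.

**Algorithms with advice.** De et al. (2010) and Dodis et al. (2017) study pseudorandomness of a single sample. The method of revealing $ST$ cells is presampling (Unruh, 2007; Coretti et al., 2018). Section 5.2 uses the multi-instance idea, as in Akshima et al. (2020). Hiding a random set of cells is a form of cell sampling (Chakraborty et al., 2018).

**Communication complexity.** Lemma 3.2 is a large-alphabet form of the Gap-Hamming bound (Chakrabarti and Regev, 2012). For the binary case and related inequalities, see Hadar et al. (2019), Girish et al. (2023), and Sawettamalya and Yu (2026). Lemma 3.3 borrows tangent sequences from decoupling (de la Peña and Giné, 1999). Lemma 3.4 uses conditioning in the spirit of correlation rounding (Raghavendra and Tan, 2012).

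## 2 Preliminaries

Logarithms are natural, $N$ is sufficiently large, and $L=\log N$. A *message about $X$* is a random variable generated from $X$ and fresh coins. We use two standard facts.

**Fact 2.1.** *For distributions $P,Q$ and any function $f$:*

*(a) $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$;*

*(b) $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$;*

*(c) $\|P-Q\|_1^2\le2\,\mathrm{KL}(P\|Q)$.*

**Fact 2.2.** *Independent inputs to a deterministic two-party protocol remain independent given its transcript.*

Let $\Omega=[N^3]$, and write $\int g$ for the average of $g$ over $\Omega$. Let $1\le T\le N$. Let $X$ be a finite random variable, and let $Y$ be uniform on $\Omega^T$ and independent of $X$.

**Definition 2.1 (Score).** The *score* of $F(X,Y)\in\{0,1\}$ is the following function on $\Omega$, which depends on $X$:
$$s(y)=\sum_{i=1}^T\big(\mathbb E[F\mid X,Y_i=y]-\mathbb E[F\mid X]\big).$$

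For every function $g$ on $\Omega$, possibly depending on $X$,
$$\int sg=\mathbb E\Big[F\sum_i\Big(g(Y_i)-\int g\Big)\,\Big|\,X\Big].\tag{1}$$
We have $|s|\le T$ and $\int s=0$. Taking $g=s$ and applying Cauchy–Schwarz gives $\int s^2\le T$.

## 3 Describing the score with little information

In this section Alice holds $X$ and Bob holds $Y$. They run a deterministic protocol with transcript $\tau$, and $F$ is a function of $\tau$.

**Theorem 3.1.** *Suppose $H(\tau)\le B$, where $N^{-2}\le B\le TL^2$. There is a message $W$ about $X$, with $I(W;X)=O(TL^4)$, that determines functions $s'$ and $\alpha>0$ on $\Omega$ such that*

- *$|s-s'|\le\alpha$ everywhere, with probability one;*
- *$\mathbb E\int\alpha=O(BL^3)$;*
- *$\mathbb E\int(s-s')^2/\alpha=O(L^3)$.*

### 3.1 A pointwise bound

**Lemma 3.1.** *Under the same assumptions, some message of entropy $O(T+B)$ determines functions $\tilde s,r$ such that $|s-\tilde s|\le r$ always and $\mathbb E\int r=O(BL)$.*

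*Proof.* Define
$$\rho_y(\tau)=\frac{|\Omega|}{T}\sum_i\Pr[Y_i=y\mid\tau],\qquad t_y=\min(\rho_y,4)-1.$$
Fix $X=x$, and let $P$ be the law of $\tau$. By Fact 2.2, $\rho_yP$ is the law of $\tau$ when a random coordinate of $Y$ is set to $y$. Hence
$$s(y)/T=\mathbb E_P[Ft_y]+\mathbb E_P[F(\rho_y-4)_+].$$
Put
$$h(y)=\mathbb E_P[t_y^2-t_y]=\mathbb E_Pt_y^2+\mathbb E_P(\rho_y-4)_+.$$
We have $t_y^2\le9(\sqrt{\rho_y}-1)^2$ and $(\rho_y-4)_+\le2(\sqrt{\rho_y}-1)^2$. Fact 2.1(b), convexity and the independence of the $Y_i$ give
$$\int h\le\frac{11}T\sum_iI(Y_i;\tau\mid X=x)\le\frac{11}TH(\tau\mid X=x).$$

Draw $K=\lceil T/B\rceil$ independent transcripts from $P$. Let $\hat m(y)$ and $\hat h(y)$ be the empirical means of $Ft_y$ and $t_y^2-t_y$. Both variables are bounded by a constant and have second moment at most $4h(y)$. By Bernstein's inequality and a union bound, with probability at least $1/2$ both empirical means have error at most $h(y)/2+c_0L/K$ for every $y$. Here $c_0$ is a constant.

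The message is the sample conditioned on this event. Set
$$\tilde s=T\hat m,\qquad r=T(3\hat h+4c_0L/K).$$
Then $|s-\tilde s|\le T(\tfrac32h+c_0L/K)\le r=O(Th+BL)$, which gives both error bounds.

Finally, encode each transcript using the unconditional law of $\tau$. The conditioning at most doubles the expected cost, so the entropy is at most $2KH(\tau)\le2(T+B)$. ∎

### 3.2 A variance bound

Let $U$ be the uniform distribution on $[M]$. For $c,\zeta\in[M]^T$, define
$$Z(c,\zeta)=\sum_iZ_i,\qquad Z_i=M\cdot\mathbf 1[c_i=\zeta_i]-1.$$

**Lemma 3.2.** *Let $c,\zeta$ be independent and uniform, and suppose they are also independent given $\tau$. Then $\mathbb E\big[\mathbb E[Z\mid\tau]^2\big]\le16MH(\tau)$.*

*Proof.* Given $(\tau,c_{<i},\zeta_{>i})$, the variables $c_i,\zeta_i$ are independent. Call their laws $p,q$. With expectations under $p\times q$, put
$$\psi_i=Z_i-\mathbb E[Z_i\mid c_i]-\mathbb E[Z_i\mid\zeta_i]+\mathbb EZ_i.$$
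This variable is orthogonal to all functions of $(\tau,c_{<i},\zeta)$ and to all functions of $(\tau,c,\zeta_{>i})$. These include $\mathbb E[Z\mid\tau]$, and $Z_j,\psi_j$ for every $j\ne i$. Also $\mathbb E[Z\psi_i]=\mathbb E\psi_i^2$. Bessel's inequality gives
$$\mathbb E\big[\mathbb E[Z\mid\tau]^2\big]\le T(M-1)-\sum_i\mathbb E\psi_i^2.\tag{2}$$

Let $w_a=\sqrt{p_aq_a}$ and $h_i=\|\sqrt p-\sqrt q\|_2^2$, so that $\sum_aw_a=1-h_i/2$. The conditional second moment of $\psi_i$ is $\|J\|_F^2$, where
$$J=M\,(I-\sqrt p\sqrt p^{\,\top})\,\mathrm{diag}(w)\,(I-\sqrt q\sqrt q^{\,\top}).$$
Since $\sum_aw_a(p_a+q_a)\le2\|w\|_2^2+h_i$,
$$\frac{\mathrm{tr}\,J}{M}=\Big(1-\frac{h_i}2\Big)\big(1+\|w\|_2^2\big)-\sum_aw_a(p_a+q_a)\ge1-\|w\|_2^2-2h_i.$$
The rank of $J$ is at most $M-1$. Applying $x^2\ge2x-1$ to its singular values gives $\|J\|_F^2\ge2\,\mathrm{tr}\,J-(M-1)$. Moreover, $\mathbb E\|w\|_2^2=\Pr[c_i=\zeta_i]=1/M$. Therefore
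$$\mathbb E\psi_i^2\ge M-1-4M\,\mathbb Eh_i.$$
Finally, $h_i\le2\,\mathrm{KL}(p\|U)+2\,\mathrm{KL}(q\|U)$. The chain rule gives $\sum_i\mathbb Eh_i\le2I(c;\tau)+2I(\zeta;\tau)\le4H(\tau)$. Substitute this in (2). ∎

We next allow dependence among Alice's coordinates. A *marking rule* takes $X$ and a list $\Lambda\in\Omega^M$ and returns a random mark $\xi\in[M]$. Put $\ell=120TL$. Call the rule *weak* if:

1. for each fixed list, the mark is uniform over the randomness of $X$ and of the rule;
2. for a uniform independent list, every message $W'$ about $X$ satisfies $I(W';\Lambda,\xi)\le I(W';X)/\ell$.

Generate $Y$ by drawing independent uniform lists $\Lambda_1,\dots,\Lambda_T$ and a uniform $c\in[M]^T$, and setting $Y_i=\Lambda_i(c_i)$. Mark each list with independent coins.

**Lemma 3.3.** *If $2\le M\le N^5$ and the rule is weak, then its marks $\xi\in[M]^T$ satisfy*
$$|\mathbb E[FZ(c,\xi)]|\le O\big(L\sqrt{MH(\tau)}\big)+N^{-10}.$$

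*Proof.* Write $\Lambda$ for all the lists. We construct $\xi^0=\xi,\xi^1,\xi^2,\dots$ with fresh coins.

Let $q_i$ be the law of $\xi_i^j$ given $(\Lambda,\xi^j_{<i})$. Let $m_i$ be the $q_i$-mass of $\{a:q_i(a)>4/M\}$. Call these elements *heavy*, except that if $m_i>1/2$ we call every element heavy. If $\xi_i^j$ is heavy, set $\xi_i^{j+1}=\xi_i^j$. Otherwise draw $\xi_i^{j+1}$ from $q_i'$, the law $q_i$ conditioned on not being heavy. Note that $q_i'\le8/M$.

**One step changes the correlation little.** Draw $\zeta_i$ from $U$ if $\xi_i^j$ is heavy, and from $U+(\delta_{\xi_i^j}-q_i')/8$ otherwise. Given $(\Lambda,\xi^j_{<i},\zeta_{<i})$, this variable is uniform. Thus, given $\Lambda$, the vector $\zeta$ is uniform, and Alice's data $(X,\zeta)$ are independent of Bob's data $c$. Applying Lemma 3.2 for each $\Lambda$ gives
$$\big|\mathbb E[FZ(c,\xi^j)]-\mathbb E[FZ(c,\xi^{j+1})]\big|=8\,|\mathbb E[FZ(c,\zeta)]|\le32\sqrt{MH(\tau)}.\tag{3}$$

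**One step halves the information.** Let
$$\Delta_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi^j\mid X,\Lambda)\,\|\,U^T\big),$$
so that $\Delta_0\le T\log M$. Since $x\log x-x+1\ge x/3$ for $x\ge4$, we have $m_i\le3\,\mathrm{KL}(q_i\|U)$.

Consider the divergence from $U$ of the law used to draw $\xi_i^{j+1}$, averaged over $\xi_i^j\sim q_i$. If $m_i\le1/2$, it equals
$$m_i\log M+(1-m_i)\mathrm{KL}(q_i'\|U)\le m_i\log M+\mathrm{KL}(q_i\|U)+m_i.$$
Otherwise it equals $\log M$. In both cases it is at most $12\log M\cdot\mathrm{KL}(q_i\|U)$. By convexity,
$$\Delta_{j+1}\le60L\sum_i\mathbb E\,\mathrm{KL}(q_i\|U).$$

For $k<j$, the variables $\xi_i^k$ and $\xi_i^{k+1}$ have the same law given $(\Lambda,\xi^k_{<i})$. The prefix $\xi^j_{<i}$ is generated from $(\Lambda,\xi^k_{<i})$ by coins independent of both. It follows that $q_i$ is also the law of the original mark $\xi_i^0$ given $(\Lambda,\xi^j_{<i})$.

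Position $i$ of the construction uses only the lists $\Lambda_{\le i}$. Thus $W'=(\Lambda_{<i},\xi^j_{<i})$ is a message about $X$, conditionally independent of $(\Lambda_i,\xi_i^0)$ given $X$, and $I(W';X)\le\Delta_j$. Weakness gives
$$\mathbb E\,\mathrm{KL}(q_i\|U)=I(W';\xi_i^0\mid\Lambda_i)\le\Delta_j/\ell.$$
Hence $\Delta_{j+1}\le\Delta_j/2$.

By Fact 2.1(c), $|\mathbb E[FZ(c,\xi^j)]|\le TM\sqrt{2\Delta_j}$. This is at most $N^{-10}$ for some $j=O(L)$. Sum (3) over these steps. ∎

For a message $W$, write $\sigma_W(y)=\sqrt{\mathrm{Var}(s(y)\mid W)}$.

**Lemma 3.4.** *Let $\sigma(y)=\sqrt{\mathrm{Var}\,s(y)}+1/N$. Some message $W$ with $I(W;X)=O(TL^3)$ satisfies*
$$\mathbb E\int\sigma_W\le\frac12\int\sigma+O\big(L^3\sqrt{H(\tau)}+1/N\big).$$

*Proof.* Let $g=(s-\mathbb Es)/\sigma$. Then $\mathbb Eg(y)^2\le1$ and $|g|\le2N^2$. Split $g$ by sign and magnitude as
$$g=\sum_{j\ge0}2^j(f_{j,+}-f_{j,-}),\qquad 0\le f_{j,\pm}\le1.$$
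The pieces with $j=0$ cover $|g|\le1$, and those with $j\ge1$ cover $2^{j-1}<|g|\le2^j$. There are $O(L)$ pieces. Give a piece $f=f_{j,\pm}$ the list size $M=2\cdot4^j\le N^5$. For $j\ge1$ we have $f\le4g^2/M$.

**The message.** Put $\omega=\lceil21L\rceil$. For each piece $f$, generate an observation $(\Lambda,o)$ with $\Lambda$ uniform in $\Omega^M$. If $\sum_af(\Lambda(a))\le\omega$, set $o=a$ with probability $f(\Lambda(a))/\omega$. In all remaining cases set $o=0$. Let $\mathcal O$ collect these observations, generated independently given $X$. The lists are independent of $X$, so $I(\mathcal O;X)=O(L^2)$.

First announce whether $\int g^2\le100$. In each branch, send a message $W$ maximizing
$$I(W;\mathcal O)-I(W;X)/\ell.$$
The objective is an average of a continuous function of the posterior, so the maximum is attained. It is nonnegative, which gives $I(W;X)=O(\ell L^2)=O(TL^3)$.

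Given any value of $W$, every further message $W'$ satisfies
$$I(W';\mathcal O)\le I(W';X)/\ell.\tag{4}$$
Otherwise, appending $W'$ on that value would increase the objective.

Regard the announced bit as part of $W$. If $\int g^2\le100$, let $\mathcal G=\{y:\mathbb E[g(y)^2\mid W]\le100\}$. Otherwise let $\mathcal G=\emptyset$. By Markov's inequality, $\Pr[y\notin\mathcal G]\le1/50$. Cauchy–Schwarz then gives
$$\mathbb E\big[\sigma_W(y)\mathbf 1[y\notin\mathcal G]\big]\le\sigma(y)/4.\tag{5}$$

**The variance on $\mathcal G$.** Condition on a value of $W$ with $\mathcal G\ne\emptyset$, and let $H_W$ be the entropy of $\tau$ under this conditioning. Fix a piece $f$. Then $\int f\le400/M$, and $\mathbb Ef(y)\le400/M$ for $y\in\mathcal G$. Define
$$v(a)=\mathbf 1[\Lambda(a)\in\mathcal G]\big(\mathbf 1[o=a]-\Pr[o=a\mid\Lambda]\big),\qquad\bar v=\frac1M\sum_av(a).$$
Choose the mark $a$ with probability $1/M+(v(a)-\bar v)/2$. This is valid because $v(a)\ge-1/M$ and $\bar v\le1/M$. The mark is uniform given $\Lambda$. By (4) and data processing, the rule is weak.

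For every $X$ in this branch, the Chernoff bound gives $\Pr[\sum_af(\Lambda(a))>\omega]\le N^{-20}$. Ignoring this cutoff changes $\mathbb E[FZ]$ by $O(TMN^{-20})$.

Put $f^\circ=\mathbf 1_{\mathcal G}(f-\mathbb Ef)$. Without the cutoff, averaging over the other entries of the $i$-th list gives
$$\mathbb E[Z_i\mid X,Y]=\frac{M-1}{2\omega}\Big(f^\circ(Y_i)-\int f^\circ\Big).$$
By (1) and Lemma 3.3,
$$\Big|\mathbb E\int sf^\circ\Big|=O\Big(L^2\sqrt{H_W/M}+LN^{-10}/M\Big).$$
Multiply by $2^j\le\sqrt M$ and sum over the pieces. Since $\mathrm{Cov}(s(y),g(y)\mid W)=\sigma_W(y)^2/\sigma(y)$, we obtain
$$\int\mathbf 1_{\mathcal G}\,\sigma_W^2/\sigma=O\big(L^3\sqrt{H_W}+1/N\big).$$
On $\mathcal G$, use $\sigma_W\le\sigma/4+\sigma_W^2/\sigma$. Average over $W$, use $\mathbb EH_W\le H(\tau)$, and add (5). ∎

*Proof of Theorem 3.1.* Send the message of Lemma 3.1. Then apply Lemma 3.4 to the current posterior $O(L)$ times. The combined message $W$ has information $O(TL^4)$ and satisfies $\mathbb E\int\sigma_W=O(L^3\sqrt B)$.

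Let $s'(y)$ be the point of $[\tilde s(y)-r(y),\tilde s(y)+r(y)]$ closest to $\mathbb E[s(y)\mid W]$, and put
$$\alpha=2r+\sqrt B\,\sigma_W+B.$$
The interval contains $s(y)$. Hence $|s-s'|\le2r$ and $\mathbb E[(s-s')^2\mid W]\le\sigma_W^2$. All three claims follow, the last because $\sigma_W^2/\alpha\le\sigma_W/\sqrt B$. ∎

## 4 Distinguishing table samples vs. fresh samples

Theorem 1.3 will follow from a bound on the score.

**Theorem 4.1.** *Let $X\in\Omega^N$ have deficiency at most $S$ given $\mathcal D$, relative to the uniform distribution. Let $Y$ be independent of $(\mathcal D,X)$, and let $F$ be computed deterministically from $\mathcal D$, $Y$ and at most $T$ adaptive reads of $X$. Let $s$ be its score given $(\mathcal D,X)$. If $\gamma=\sqrt{T(S+T)/N}\le1$, then*
$$\mathbb E\,\frac1N\sum_{u=1}^Ns(X_u)=O(L^{12}\gamma).$$

### 4.1 The sieve

The sieve is a process used only in the analysis. It maintains a hidden set $R\subseteq[N]$, a weight function $\eta:\Omega\to(0,1]$, and an estimate $\hat s$ of the score. Its *state* consists of $\mathcal D$ and everything published so far, including $R$ and all cells outside $R$.

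Given a state, the algorithm defines a protocol. Bob simulates it and asks Alice for each cell of $R$ that he needs. He announces the output only if he made a request. The part of $F$ coming from runs without requests depends only on the state and $Y$, so its score is public. The remaining part is a function of the transcript.

Suppose the expected number of requests is at most $b$, where $1/N\le b\le6T$. This number has entropy $O(bL)$, and each request costs $O(L)$. Thus Theorem 3.1 applies with $B=O(bL)$. Adding the public part of the score to $s'$, we obtain its conclusions for $s$ itself.

Let $A=c_1TL^4$ for a large constant $c_1$. Let $\beta_k=(3/4)^k$, and let $\kappa$ be the first $k$ with $\beta_k\le\gamma/A$. Then $6\le\kappa=O(L)$, and $6\beta_kT\ge1/N$ for $k<\kappa$.

**Algorithm 1: Sieve**

Start with $R=[N]$, $\eta=1$ and $\hat s=0$. For $k=0,\dots,\kappa-1$:

1. While a run on a fresh $Y$ reads more than $6\beta_kT$ cells of $R$ in expectation given the state, perform such a *pilot run*. Publish it and remove the cells it reads from $R$.
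2. Publish the message of Theorem 3.1 for $b=6\beta_kT$, obtaining $s'$ and $\alpha$. If $\int\alpha>A\beta_k/4$, return to step 1.
3. Let $E=\{\alpha\le A\eta/2\}$. Set $\eta'=\theta\eta$ on $E$ and $\eta'=\eta$ elsewhere, with $\theta$ chosen so that $\int\eta'=\beta_{k+1}$.
4. *Thinning.* Keep each $u\in R$ independently with probability $\eta'(X_u)/\eta(X_u)$, and publish the other cells. Replace $\eta$ by $\eta'$.
5. *Update.* Replace $\hat s$ by $s'$ on $E$.

### 4.2 Analysis of the sieve

**Lemma 4.1.** *Each stage sends at most two messages in expectation, and $\theta\in[1/2,3/4]$. Initially and after every stage,*
$$|s-\hat s|\le A\eta,\qquad\mathbb E\int\frac{(s-\hat s)^2}{\eta}=O(AL^4).$$

*Proof.* For large $c_1$, each message has $\mathbb E\int\alpha\le A\beta_k/8$ given the past. It is therefore accepted with probability at least $1/2$.

After acceptance, $\int\eta\mathbf 1_{\Omega\setminus E}\le2\int\alpha/A\le\beta_k/2$. Since $\int\eta=\beta_k$, this gives the range of $\theta$.

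On $E$ we have $\alpha\le A\eta'$, which preserves the pointwise bound. The second quantity starts at most $T$. Each stage adds at most $A\,\mathbb E\int(s-s')^2/\alpha$ for the accepted message. Summing over all messages of the stage bounds this by $O(AL^3)$. ∎

Let $P$ be the law of the process. Define a reference law $Q$ as follows. The table is uniform and independent of $\mathcal D$. Each message is drawn from its $P$-law given the state, without looking at hidden cells. All other rules are unchanged. A run that reaches a state impossible under $P$ is aborted, and it contributes zero to the exponential moments below.

By the chain rule,
$$\mathrm{KL}(P\|Q)\le D_0:=S+O(TL^5).$$
Under $Q$, given the state, the hidden cells are independent with density $\eta/\int\eta$. Indeed, adaptive reads and reference messages preserve this property, and thinning multiplies the density by $\eta'/\eta$ before normalization. In particular, each hidden cell survives a thinning with probability exactly $3/4$.

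**Lemma 4.2.** *Under $P$, pilot runs remove $O(L^2D_0)$ cells in expectation.*

*Proof.* Fix a stage $k$ and draw its pilot inputs in advance. Let $K$ be the number of pilots it uses, and let $\mathcal P$ be the set of all cells they read. Let $R_j$ be the hidden set at the start of stage $j$, and put $x_j=\mathbb E_P|\mathcal P\cap R_j|$. Then
$$x_0\le T\,\mathbb EK,\qquad x_k\ge6\beta_kT\,\mathbb EK.$$
The second inequality follows from step 1, and it implies $\mathbb EK\le N^2$.

Fix $j<k$ and an integer $t\ge0$. Among the cells that the first $t$ pilots of stage $k$ would read, let $m_t$ be the number hidden just before thinning $j$. Let $m_t'$ be the number that survive it.

These pilots form a decision tree. Under $Q$, condition on the state before the thinning, and expose each hidden value together with its survival bit when the tree first reads it. Each new bit equals one with probability $3/4$. Hence
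$$\mathbb E_Q\exp\big(m_t'/\kappa-\tfrac34(e^{1/\kappa}-1)m_t\big)\le1.$$
Sum over $t$ with weights $(t+1)^{-2}$, and apply Fact 2.1(a) at $t=K$. Since $\mathbb E\log(K+1)=O(L)$,
$$x_{j+1}\le\tfrac34(1+1/\kappa)\,x_j+O(\kappa D_0).$$
The multiplier is at most $7/8$. Iterating gives
$$x_k\le e\beta_kT\,\mathbb EK+O(\kappa D_0)\le x_k/2+O(\kappa D_0).$$
Stage $k$ removes $x_k$ cells by pilots in expectation. Sum over the stages. ∎

**Lemma 4.3.** *There is $D_1=O(L^2D_0)$ with the following property. If $f:\Omega\to[-1,1]$ is determined by the state just after a given thinning, then at that time*
$$\mathbb E_P\Big[\sum_{u\in R}f(X_u)-N\int\eta\,(f+f^2)\Big]\le D_1.$$

*Proof.* Let $\beta=\int\eta$. In both processes, replace each cell removed by a pilot with a token that survives each later thinning with probability $3/4$. Let $g$ be the number of surviving tokens. Under $Q$, the count $m=|R|+g$ is $\mathrm{Bin}(N,\beta)$, where aborted runs are continued using tokens only.

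Put $z=\beta^{-1}\int\eta e^f\in[1/e,e]$. Given the state and $g$, the $Q$-expectation of $z^g\exp\sum_{u\in R}f(X_u)$ is $z^m$. For every integer $i$ and every number $z'>0$,
$$Q(m=i)\,(z')^i\le\mathbb E_Q(z')^m\le e^{\beta N(z'-1)}.$$
Each of the $N+1$ values of $m$ therefore contributes at most one to
$$\mathbb E_Q\exp\Big(\sum_{u\in R}f(X_u)+g\log z-\beta N(z-1)\Big).$$
Apply Fact 2.1(a). Then use $e^f-1\le f+f^2$, $g\log z\ge-g$, and Lemma 4.2. ∎

*Proof of Theorem 4.1.* Track the quantity
$$\Phi=\frac1N\sum_{u\in R}\frac{(s-\hat s)(X_u)}{\eta(X_u)}-\int(s-\hat s).$$
Initially it equals $\frac1N\sum_us(X_u)$. We bound its expected decrease under each operation.

- **Pilots.** Each removed cell changes $\Phi$ by at most $A/N$. The total is $O(AL^2D_0/N)$.
- **Thinning.** The new weights cancel the survival probabilities, so the expectation is unchanged.
- **Update.** Put $f=(\hat s_{\rm new}-\hat s_{\rm old})/\eta$, with the new $\eta$. The decrease is $\frac1N\sum_{u\in R}f(X_u)-\int\eta f$. Lemma 4.1 gives $|f|\le3A$ and $\mathbb E\int\eta f^2=O(AL^4)$. Lemma 4.3, applied to $\gamma f/(3A)$, bounds the expected decrease by $O\big(\gamma L^4+AD_1/(\gamma N)\big)$.

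At the end, $\Phi\le A(|R|/N+\beta_\kappa)$. Lemma 4.3 with $f=1$ gives $\mathbb E|R|\le2\beta_\kappa N+D_1$. The final expectation of $\Phi$ is thus at most $3\gamma+AD_1/N$.

There are $O(L)$ updates, and $AL^2D_0/N=O(L^{11}\gamma^2)$. Adding the bounds gives $O(L^{12}\gamma)$. ∎

*Proof of Theorem 1.3.* We may assume $T(S+T)\le N/10$.

First let $\mu$ be uniform on $\Omega$. Let $p_j$ be the acceptance probability when $j$ samples, at random positions, are fresh and the others come from the table.

Define $F$ to take $j$ input samples, read $T-j$ random cells, shuffle all $T$ values, and run the algorithm. Its coins can be included in $\mathcal D$ at no cost. Unused input samples do not affect its score. By Definition 2.1,
$$p_{j-1}-p_j=\frac1j\,\mathbb E\,\frac1N\sum_us(X_u).$$
Apply Theorem 4.1, with $2T$ in place of $T$, to $F$ and to $1-F$. Summing over $j$ costs a factor $O(L)$.

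For general $\mu$, choose distinct uniform $X_1',\dots,X_N'\in\Omega$. Define a dictionary $\phi$ on $\Omega$ by $\phi(X_u')=X_u$, and fill its other entries independently from $\mu$.

If $X$ had law $\mu^N$ independently of $\mathcal D$, then $X'$ would be independent of $(\mathcal D,\phi)$. By data processing and the chain rule, the actual deficiency of $X'$ given $(\mathcal D,\phi)$ is at most $S+1$, where the extra term pays for distinctness.

The dictionary translates reads and table samples of $X'$ into those of $X$. Except with probability $O(1/N)$, fresh uniform samples are distinct and avoid $X'$, and then it translates them into fresh draws from $\mu$. The uniform case now applies. ∎

## 5 Lower bound for spectral clustering oracles

Let $N=n/2$, and fix disjoint vertex sets $V_0,V_1$ of size $N$. We may assume $\varepsilon\ge n^{-1/2}$ and $T\le\sqrt n$, since otherwise Theorem 1.1 is trivial. Decreasing $\varepsilon$ by a factor of at most two, we may also assume that $\varepsilon Nd$ is an even integer.

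### 5.1 Hard Instance I

**Definition 5.1 (Hard Instance I).** Each vertex of $V_b$ has an independent *record* with law $\mu_b$. A record consists of a uniform identifier in $[n^3]$ and $d$ independent pointers. Each pointer is uniform in $V_b$ with probability $1-\varepsilon$, and uniform in $V_{1-b}$ otherwise.

A query algorithm runs on a table of records by following pointers. If an identifier occurs twice during a query, it refers to its first occurrence.

**Lemma 5.1.** *Suppose a table of records has deficiency at most $\Delta$ given $\mathcal D$, relative to $\mu_0^N\times\mu_1^N$. A $T$-probe algorithm given $\mathcal D$ finds the cluster of a uniform vertex with probability at most*
$$\frac12+\varepsilon^{-1}L^{O(1)}\sqrt{T(\Delta+T)/N}.$$

*Proof.* View the exploration as a forest. The query is a node of depth $0$, and each Vertex probe creates a node of depth $\infty$. Each new Neighbor probe creates a child of the probed node. A repeated probe returns the existing child. There are at most $T+1$ nodes.

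In experiment $\mathcal E_h$, a node of depth less than $h$ in cluster $b$ receives a fresh record from $\mu_b$. Every other node receives the record of its vertex. Thus $\mathcal E_0$ is the real experiment.

In $\mathcal E_h$, a node of depth $h$ is the query vertex or is reached by a fresh pointer. Given its cluster, its record is therefore a table sample from that cluster. Replacing these records by fresh ones gives $\mathcal E_{h+1}$.

Make this replacement for one cluster at a time, treating the other cluster's table as part of the advice. By the chain rule, the deficiency is still at most $\Delta$. Each deeper node costs at most one table read. By Theorem 1.3, the success probabilities in $\mathcal E_h$ and $\mathcal E_{h+1}$ differ by at most $L^{O(1)}\sqrt{T(\Delta+T)/N}$.

Now take $h=\lceil3L/\varepsilon\rceil$. Generate $\mathcal E_h$ from a complete $d$-ary tree of depth $h$. Cluster labels flip with probability $\varepsilon$ along each edge. Internal nodes have uniform identifiers, and leaves have uniform positions within their clusters.

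Couple this with a second copy that has the same table, advice, identifiers and positions, but the opposite root label. Along each path, the two labels evolve independently until they agree, and stay equal afterwards. Given the whole first copy, a fixed leaf has different labels with probability at most $(1-\varepsilon)^h\le N^{-3}$.

The first run reaches at most $T$ leaves, so both runs give the same answer except with probability $TN^{-3}$. When they agree, only one is correct. The two copies have the same distribution, so each succeeds with probability at most $1/2+TN^{-3}$. Add the $h$ hybrid errors. ∎

### 5.2 Hard Instance II

**Definition 5.2 (Hard Instance II).** Give each vertex an independent uniform identifier in $[n^3]$ and $d$ ports. Choose a uniform perfect matching of all ports, subject to having exactly $\varepsilon Nd$ pairs between $V_0$ and $V_1$. The $j$-th neighbor of $v$ is the owner of the port matched to $(v,j)$. Call this graph $G$.

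**Lemma 5.2.** *If $d\ge\log^2n$, then with probability $1-o(1)$ the identifiers are distinct and $G$ is $(2,1/40,\varepsilon)$-clusterable.*

*Proof.* Identifiers collide with probability at most $1/n$, and the outer conductance is exactly $\varepsilon$.

Fix $V'\subseteq V_b$ with $|V'|\le N/2$. For $t=\lfloor d|V'|/4\rfloor$ steps, expose the mate of an unmatched port of $V'$. Throughout, at least $3Nd/4$ ports of $V_b$ and at least $3Nd/8$ ports of $V_b\setminus V'$ are unmatched. Each step therefore reaches $V_b\setminus V'$ with probability at least $\frac23\cdot\frac38=\frac14$.

Except with probability $e^{-t/32}$, at least $t/8\ge d|V'|/40$ steps do so. Take a union bound over $V'$. ∎

Let $\mathcal D$ be an $(S+1)$-bit function of $G$. Run a deterministic query algorithm on $K$ independent uniform vertices. Let $\Pi_k$ record the $k$-th query vertex, the identifiers read, and the vertex reached through each probed port.

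Let $P$ be the law of $(\mathcal D,\Pi_1,\dots,\Pi_K)$. Let $Q$ be the law obtained with the same distribution of $\mathcal D$ when all runs use one independent copy of Hard Instance I.

**Lemma 5.3.** *If $m=KT\le N$ and $d\ge8$, then $\mathrm{KL}(P\|Q)=O\big(L(S+1)+mL^2/d\big)$.*

*Proof.* First fix an advice string and the query vertices, without conditioning $G$ on them. The first read of a port is a *return* if its mate was read earlier. Otherwise it is an *arrival* at the owner of its mate. Let $\nu$ be the number of returns.

Given all pairs exposed so far, an unmatched port has a specified mate in the other cluster with probability at most $\varepsilon Nd/(Nd-2m)^2$. For a mate in its own cluster, replace $\varepsilon$ by $1-\varepsilon$. An arrival at a specified vertex thus has probability at most $(1-2m/(Nd))^{-2}$ times its probability in Hard Instance I. In particular, this is at most $2/N$.

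Every pointer value in Hard Instance I has probability at least $\varepsilon/N$. For transcripts $\Pi$ and a specified set $\mathcal M$ of $\nu$ return pairs, it follows that
$$\Pr\nolimits_{\rm II}[\Pi,\mathcal M]\le e^{O(m/d)}(N/\varepsilon)^\nu\,\Pr\nolimits_{\rm I}[\Pi].\tag{6}$$

**Counting returns.** Put $b=\lceil L\rceil$. Call an arrival *late* if it is not among the first $b$ at its vertex. Let $\nu_1$ count late arrivals. The probability that specified vertices $v$ receive at least $i_v$ arrivals each is at most $\prod_v(2m/N)^{i_v}/i_v!$. Hence
$$\mathbb Ee^{\nu_1}\le\Big(1+\sum_{i>b}\frac{(2e)^i}{i!}\Big)^n\le2.$$

At most $2m/d$ vertices have half of their ports read. They account for at most $2mb/d$ returns along arrivals that are not late.

Let $\nu_2$ count returns along such arrivals made while at least half of the vertex's ports are unread. Given the transcript and the return pairs so far, the ports used by pending arrivals are uniformly placed among the unread ports, by symmetry. Each read therefore contributes to $\nu_2$ with conditional probability at most $2b/d$. So $\mathbb Ee^{\nu_2}\le e^{4mb/d}$.

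We have $\nu\le\nu_1+\nu_2+2mb/d$. Sum each exponential moment over the $2^{S+1}$ advice strings and apply Jensen's inequality. With the actual advice, this gives
$$\mathbb E_P\nu=O(S+1+mL/d).$$

**The divergence.** Specify $\mathcal M$ by the times of its reads. Extend $Q$ by giving $\mathcal M$ the weight $\frac12(2m^2)^{-\nu}$. These weights sum to at most one. The joint probability of an advice string and an outcome is at most the probability of that outcome with the string fixed. By data processing and (6),
$$\mathrm{KL}(P\|Q)\le H(\mathcal D)+O(1+m/d)+\log(2m^2N/\varepsilon)\,\mathbb E_P\nu.$$
The lemma follows. ∎

*Proof of Theorem 1.1.* Take an $(S,T)$-oracle. Append one bit to $\mathcal D$ saying whether to exchange its labels. By Lemma 5.2, it labels a uniform vertex of Hard Instance II correctly with probability at least $0.6-o(1)$. Fix a random string that achieves this.

Let $K=\lceil c_2L(S+1)\rceil$ for a large constant $c_2$. If $KT>N$, the theorem already holds. Otherwise, Lemma 5.3 and $d\ge CT\log^2n$ give $\mathrm{KL}(P\|Q)\le K/200$ for large $c_2$ and $C$. By the chain rule, some $\Pi_k$ has conditional divergence at most $1/200$ given $(\mathcal D,\Pi_{<k})$.

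Sample $(\mathcal D,\Pi_{<k})$ from $P$. Build a table $X$ that agrees with $\Pi_{<k}$ and has all its other entries drawn independently as in Hard Instance I. This is exactly the conditional law of the table under $Q$. Hence $X$ has deficiency at most $K/200$ given $\mathcal D$.

A new query on $X$ has the conditional law that $\Pi_k$ has under $Q$. By Fact 2.1(c), it succeeds with probability at least $0.55-o(1)$. Lemma 5.1 now implies
$$T(K+T)\ge\varepsilon^2N/L^{O(1)}.$$
Since $K=O(L(S+1))$ and $T\ge1$, the theorem follows. ∎

**Remark 5.1.** Suppose identifiers may be arbitrary strings, and a Neighbor probe may name any string. Use uniform identifiers of $S+\lceil4\log_2n\rceil$ bits. For each fixed content of $\mathcal D$, a query names an existing identifier that it has not seen with probability $O(Tn^{-3}2^{-S})$. By a union bound over all contents, it behaves as in Definition 1.2 with probability $1-o(1)$. Theorem 1.3 does not depend on the alphabet size, so the same lower bound holds with no restriction on probes.
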